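# A Note on the Approximate Admissibility of Regularized M-Estimators in the Gaussian Sequence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model, no estimator improves on convex constrained or penalized least squares by more than a universal factor at every parameter. We ask whether this depends on fitting by squared residuals. For estimators that minimize the sum of the $p$-th powers of the residuals, with $p\ge2$, we show that the property holds if and only if $p\le4$. The positive result covers a class of losses whose curvature at infinity lies anywhere between a constant and a quadratic. For $p>4$, the largest uniform improvement over compact convex sets in $\mathbb R^n$ has exact order $(\log n)^{p/2-2}$.

## 1. Introduction

Let $X\sim N(\theta,I_n)$, where $\theta$ is known to lie in a nonempty closed convex set $\Theta\subseteq\mathbb R^n$. Throughout, a *penalty* is a function $f:\Theta\to\mathbb R$ that is convex, lower semicontinuous and bounded below. Given a penalty and an even, differentiable, strictly convex loss $\rho$, consider

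$$\hat\theta(X)=\operatorname*{argmin}_{\alpha\in\Theta}\Big\{\sum_{i=1}^n\rho(X_i-\alpha_i)+f(\alpha)\Big\}.\tag{1.1}$$

We measure performance by the squared Euclidean risk $R(\theta)=\mathbb E_\theta\|\hat\theta(X)-\theta\|^2$. The estimator is *$C$-admissible* over $\Theta$ if, for every estimator $d$, some $\theta\in\Theta$ satisfies

$$C\,R(\theta)\le\mathbb E_\theta\|d(X)-\theta\|^2.\tag{1.2}$$

For $\rho(x)=x^2/2$ and $f\equiv0$, Chatterjee (2014) proved $C$-admissibility with a universal $C>0$. Chen, Guntuboyina and Zhang (2017) extended this to convex penalties and gave an explicit constant. Their statement does not list the lower bound on $f$, but their proof uses it and some such condition is needed. Indeed, on $\Theta=\mathbb R^n$ a linear penalty gives the estimator $X-v$, whose risk is $n+\|v\|^2$.

Kur, Putterman and Rakhlin (2023) gave a short proof of Chatterjee's theorem through Brouwer's fixed point theorem. They also observed that it extends to estimators that are $O(1)$-Lipschitz in the data and whose error is at least parametric.

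Thus the constraint and the penalty in (1.1) are essentially arbitrary. This note asks how far one can vary the remaining ingredient, the loss. The basic examples are the $\ell_p$ estimators, for which $\rho(x)=|x|^p$; see Nyquist (1983), and Walach and Widrow (1984) for $p=4$. In fixed dimension, the choice of loss is classically judged by asymptotic variance; see Feng, Kao, Xu and Samworth (2024) for a recent treatment. By that criterion every $\ell_p$ estimator loses only a constant factor under Gaussian noise.

The results above do not decide the question for any $p>2$, because the estimator is then far from uniformly Lipschitz. For example, let $f\equiv0$ and let $\Theta$ be the line spanned by $((n-1)^{1/p},1,\dots,1)$. Then $\hat\theta(0)=0$, while $\|\hat\theta(e_1)\|\ge\frac12(n-1)^{1/2-1/p}$.

Write $\psi=\rho'$ and

$$D(x,y)=\frac{\psi(x)-\psi(y)}{x-y}\quad(x\ne y),\qquad D(x,x)=0.$$

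Our main result is the following.

**Theorem 1.1.** *Suppose that, for some $K\ge1$ and all $x\neq y$,*

$$K^{-1}\min(1,|x|+|y|)^2\le D(x,y)\le K(1+|x|+|y|)^2.\tag{1.3}$$

*There is $C>0$, depending only on $K$, such that $\hat\theta$ is $C$-admissible over $\Theta$ for every $n$, every closed convex $\Theta\subseteq\mathbb R^n$ and every penalty $f$.*

All the losses $|x|^p$ with $2\le p\le4$ satisfy (1.3) with one absolute constant $K$. As a special case, take $f\equiv0$ and let $\Theta$ be a linear subspace, so that $R$ is constant. Comparison with least squares shows that $\ell_p$ regression, for $2\le p\le 4$, has risk at most a universal multiple of the rank of the design. No condition on leverages is needed.

### 1.1. Connections to the normalized minimax risk

Following Chen, Guntuboyina and Zhang (2017), define

$$R_{\rm nor}(\Theta;f,\rho)=\inf_d\sup_{\theta\in\Theta}\frac{\mathbb E_\theta\|d(X)-\theta\|^2}{R(\theta)},$$

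with $0/0=1$. Let $C_n^*(\rho)$ be its infimum over compact convex $\Theta\subset\mathbb R^n$ and penalties $f$. The reciprocal of $C_n^*(\rho)$ is the largest factor by which (1.1) can be improved uniformly in dimension $n$. Theorem 1.1 bounds this factor independently of $n$. The next result shows that the exponent $4$ cannot be raised, and determines what happens beyond it.

**Theorem 1.2.** *Suppose that, for some $p>4$, some $K\ge1$ and all $x\ne y$,*

$$K^{-1}(|x|+|y|)^{p-2}\le D(x,y)\le K(1+|x|+|y|)^{p-2},\tag{1.4}$$

*as is the case for $\rho(x)=|x|^p$. There are $c_1,c_2>0$, depending only on $p$ and $K$, such that*

$$c_1(\log n)^{2-p/2}\le C_n^*(\rho)\le c_2(\log n)^{2-p/2}\qquad(n\ge2).$$

*The upper bound is achieved with $f\equiv0$ and $\Theta$ a simplex.*

Losses with subquadratic growth are not covered. We do not settle the range $1<p<2$ or Huber's loss. At $p=1$ the minimizer need not be unique, and the property fails at least for some choices of it.

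**Proposition 1.3.** *There is $c>0$ such that, for every sufficiently large $n=2^k$, some linear subspace $\Theta\subset\mathbb R^n$ admits a measurable minimizer of $\|X-\alpha\|_1$ over $\Theta$ whose risk is at least $c\,n\log\log n$ at every $\theta\in\Theta$. In comparison, the estimator $X$ has risk $n$.*

### 1.2. Proof sketch

The exponent $4$ comes from the largest noise coordinate. This coordinate has size $\lambda\asymp\sqrt{\log n}$ and fluctuates by about $1/\lambda$. The curvature of $|x|^p$ at $\lambda$ is of order $\lambda^{p-2}$. Moving that coordinate of the fit by $1/\lambda$ therefore changes the objective by an amount with fluctuations of order $\lambda^{p-4}$. A convex constraint can convert this into a squared displacement of order $\lambda^{p-4}$ in a direction that is easy to estimate. This gives the upper bound in Theorem 1.2.

For the positive results we find a prior $\pi$ on $\Theta$ for which $\hat\theta$ is *$C$-Bayes*, meaning that

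$$C\int R\,d\pi\le R_{\rm Bayes}(\pi):=\inf_d\int\mathbb E_\theta\|d(X)-\theta\|^2\,\pi(d\theta)<\infty.$$

This implies (1.2). The prior is built from an auxiliary estimator, in which the noise in a coordinate is damped when the fit in that coordinate moves far.

For $p\le4$, the auxiliary estimator has a dimension-free Lipschitz constant as a function of the *two-sided exponential* variables that generate the Gaussian noise. Its law therefore satisfies a Poincaré inequality, which bounds the Bayes risk from below. The main work is to show that its variance also bounds the risk of $\hat\theta$ from above.

Two ingredients are borrowed. Centering at a Brouwer fixed point is the idea of Kur, Putterman and Rakhlin (2023). Obtaining improved Gaussian inequalities from the exponential measure goes back to Talagrand (1991).

Section 2 states the risk bound. Section 3 deduces Theorem 1.1 and the lower bound in Theorem 1.2. Section 4 contains the two counterexamples, and Section 5 proves the results of Section 2.

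## 2. Risk behavior of $\hat\theta$

In Sections 2, 3 and 5 we assume either (1.3), in which case we set $p=4$, or (1.4). In both cases

$$K^{-1}\min(1,|x|+|y|)^{p-2}\le D(x,y)\le K(1+|x|+|y|)^{p-2}\qquad(x\neq y).\tag{2.1}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $p$ and $K$. The variance of a random vector means the sum of the variances of its coordinates. Put

$$L=2\sqrt{\log(en)},\qquad\kappa=L^{p-4},\qquad A=4\kappa^{1/(p-2)}.$$

Then $4\le A\le4L$, and $\kappa=1$ under (1.3).

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with density $e^{-|x|}/2$. We use the Poincaré inequality

$$\operatorname{Var}U(\xi)\le4\,\mathbb E\|\nabla U(\xi)\|^2,\tag{2.2}$$

valid for locally Lipschitz, square integrable $U$ (Bobkov and Ledoux, 1997). For a real $\Lambda$-Lipschitz function $U$ of $\xi$, it gives

$$\operatorname{Var}U\le4\Lambda^2,\qquad\mathbb E|U-\mathbb EU|^k\le C_k\Lambda^{k-2}\operatorname{Var}U\quad(k\ge2).\tag{2.3}$$

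To see the second bound, take $U$ centered and $k\ge4$ even. Applying (2.2) to $|U|^{k/2}$ and using Cauchy–Schwarz yields $\mathbb E|U|^k\le(4+k^2)\Lambda^2\,\mathbb E|U|^{k-2}$. Iterate this, and interpolate for other $k$.

**Theorem 2.1.** *Assume (1.3), or assume (1.4) and that $\Theta$ is compact. There is a bounded map $W:\mathbb R^n\to\Theta$ with Lipschitz constant $\lesssim\sqrt\kappa$ such that, with $m=\mathbb EW(\xi)$ and $V=\operatorname{Var}W(\xi)$,*

$$R(\theta)\lesssim1+V+\kappa\|\theta-m\|^2+\|\theta-m\|_p^p\qquad\text{for all }\theta\in\Theta.\tag{2.4}$$

We now describe $W$. For real $z$ and $a$, define the damped noise

$$\zeta(z,a)=\operatorname{sign}(z)\Big(\min(|z|,L)-\tfrac12(|a|-A)_+\Big)_+.$$

It is odd, nondecreasing and $1$-Lipschitz in $z$, and it is $\frac12$-Lipschitz in $a$. It equals $z$ when $|z|\le L$ and $|a|\le A$, and it vanishes when $|a|\ge A+2|z|$. Set

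$$G(z,a)=a+\psi\big(a-\zeta(z,a)\big),\qquad\Gamma(z,a)=\int_0^aG(z,s)\,ds.$$

Since $G(z,a)-a$ is nondecreasing in $a$, the function $\Gamma(z,\cdot)$ is $1$-strongly convex. Extend $f$ by $+\infty$ outside $\Theta$. For $b,z\in\mathbb R^n$, let

$$Y_b(z)=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{\sum_i\Gamma(z_i,y_i)+f(b+y)\Big\}.$$

Then $b+Y_b(z)\in\Theta$. With $\psi$ and $G$ applied coordinatewise, the optimality conditions are

$$\psi\big(x-\hat\theta(x)\big)\in\partial f\big(\hat\theta(x)\big),\qquad-G\big(z,Y_b(z)\big)\in\partial f\big(b+Y_b(z)\big).\tag{2.5}$$

Monotonicity of $\partial f$ and strong convexity give

$$\|b+Y_b(z)-b'-Y_{b'}(z')\|\le\big\|G(z,Y_b(z))-G(z',b+Y_b(z)-b')\big\|,$$

so $Y_b(z)$ is jointly continuous. It depends on $z$ only through the projection of $z$ onto $[-L,L]^n$, and is therefore bounded in $z$.

Let $T$ be the increasing map that sends the law of $\xi_1$ to $N(0,1)$, applied coordinatewise, and put $Z=T(\xi)$. The map in Theorem 2.1 is $W=b+Y_b\circ T$ for a suitable $b$.

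Write $Y_{b,i}^0(z)$ for the $i$-th coordinate of $Y_b$, evaluated after replacing $z_i$ by $0$. Let $\varphi(a)=a|a|^{p/2-1}$.

**Lemma 2.2.** *Under the assumptions of Theorem 2.1, the following hold.*

1. *With the other coordinates fixed, $\hat\theta_i(x)$ is nondecreasing in $x_i$, and $Y_{b,i}(z)$ is nondecreasing and $2$-Lipschitz in $z_i$.*

2. *The maps $Y_b\circ T$ and $Y^0_{b,i}\circ T$ have Lipschitz constants $\lesssim\sqrt\kappa$, uniformly in $b$. Under (1.4), so does $\varphi\circ Y^0_{b,i}\circ T$.*

3. *There is $b\in\mathbb R^n$ such that $Y=Y_b(Z)$ and $\mu=\mathbb EY$ satisfy*
$$\max_i|\mu_i|\lesssim1,\qquad\kappa\|\mu\|^2\lesssim1+\operatorname{Var}Y.$$

4. *For this $b$ and every $i$,*
$$\mathbb E|Y_i|^{p-2}\lesssim\kappa,\qquad\mathbb E\big[(|Z_i|+|Y_i|)^p\,\mathbf 1\{|Y_i|>A\}\big]\lesssim\mathbb EY_i^2.$$

## 3. Proof of Theorem 1.1

We need a lower bound on the Bayes risk. Bounds of the following type are known; see Klartag and Ordentlich (2025) and Li and Zadik (2026). We include a proof by the information inequality, in the manner of Hodges and Lehmann (1951).

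**Lemma 3.1.** *If $\pi$ is the law of $\Psi(\xi)$ for a bounded $\Lambda$-Lipschitz map $\Psi$, then*

$$R_{\rm Bayes}(\pi)\ge\frac{\operatorname{Var}\Psi(\xi)}{1+4\Lambda^2}.$$

*Proof.* Projecting an estimator $d$ onto the closed convex hull of the range of $\Psi$ does not increase its risk there. We may therefore take $d$ bounded.

Let $g(\theta)=\mathbb E_\theta d(X)$. Then $\partial_jg(\theta)=\mathbb E[Z_j\,d(\theta+Z)]$, so Bessel's inequality gives $\sum_j\|\partial_jg(\theta)\|^2\le\operatorname{Var}_\theta d(X)$. Applying (2.2) to each coordinate of $g\circ\Psi$ and using the triangle inequality in $L^2$, we obtain

$$\sqrt{\operatorname{Var}\Psi(\xi)}\le\Big(\int\|g(\theta)-\theta\|^2d\pi\Big)^{1/2}+2\Lambda\Big(\int\operatorname{Var}_\theta d(X)\,d\pi\Big)^{1/2}.$$

The two integrals add up to the average risk of $d$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.1 and of the lower bound in Theorem 1.2.* Take $W$, $m$ and $V$ from Theorem 2.1, and note that $m\in\Theta$. We show that $\hat\theta$ is $(c/\kappa)$-Bayes for some $c=c(p,K)>0$. This proves both assertions, since $\kappa=1$ under (1.3) and $\kappa\asymp(\log n)^{p/2-2}$ under (1.4).

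**Easy case: $V\le1$.** Choose $h$ of largest norm subject to $\|h\|\le1$ and $m+h\in\Theta$. Let $\pi$ be uniform on the segment from $m$ to $m+h$. The distribution function of $\xi_1$ is $\frac12$-Lipschitz, so Lemma 3.1 gives

$$R_{\rm Bayes}(\pi)\ge\|h\|^2/24.$$

If $\|h\|=1$, then (2.4) gives $R\lesssim\kappa$ on the segment. If $\|h\|<1$, convexity shows that $\Theta$ lies in the ball of radius $\|h\|$ about $m$. Hence $R\le4\|h\|^2$ throughout $\Theta$. The claim follows in both situations.

**Hard case: $V>1$.** Let $\pi$ be the law of

$$\Psi(\xi)=m+\kappa^{-1/2}\big(W(\xi)-m\big),$$

which lies in $\Theta$ by convexity. The map $\Psi$ has Lipschitz constant $\lesssim1$, and its variance is $V/\kappa$. Lemma 3.1 gives $R_{\rm Bayes}(\pi)\gtrsim V/\kappa$.

Applying (2.3) to each coordinate gives $\int\|\theta-m\|_p^p\,d\pi\lesssim V/\kappa$. Therefore, by (2.4),

$$\int R\,d\pi\lesssim1+V\lesssim\kappa\,R_{\rm Bayes}(\pi).\qquad∎$$

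## 4. Proofs of Theorem 1.2 and Proposition 1.3

*Proof of Theorem 1.2.* Only the upper bound remains. Since $R_{\rm nor}\le1$, we may assume that $n$ is large.

Let $N=\lfloor n/3\rfloor$, and choose disjoint sets $I_+,I_-,I_0$ of $N$ coordinates each. Define $\lambda$ by $\mathbb P(Z_1>\lambda)=1/N$, so that $\lambda\asymp\sqrt{\log n}$. Put

$$u=N^{-1/2}\mathbf 1_{I_0},\qquad H=\varepsilon\lambda^{p/2-2},$$

where $\varepsilon=\varepsilon(p,K)>0$ is chosen below. For large $n$ we have $\lambda\ge1$ and $1\le H\le\sqrt N$. Let $\Theta$ be the simplex with vertices

$$v_j=\lambda^{-1}e_j+Hu\quad(j\in I_+),\qquad v_j=\lambda^{-1}e_j-Hu\quad(j\in I_-).$$

The estimator $\langle X,u\rangle u$ has risk at most $1+\lambda^{-2}\le2$ throughout $\Theta$. It suffices to show that $R(\theta)\gtrsim H^2$ for every $\theta\in\Theta$ when $f\equiv0$.

Write $X=\theta+Z$, and set

$$S=N^{-1/2}\sum_{i\in I_0}\psi\big(Z_i-2H/\sqrt N\big).$$

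Since $\mathbb E\psi(Z_i)=0$, condition (1.4) gives $|\mathbb ES|\lesssim H$ and $\operatorname{Var}S\lesssim1$. Thus $\mathbb P(S\ge-C_0H)\ge1/2$ for some $C_0=C_0(p,K)$. Consider the event on which

$$\max_{j\in I_+}Z_j>\lambda+3/\lambda,\qquad\max_{k\in I_-}Z_k\le\lambda,\qquad S\ge-C_0H.$$

The three conditions are independent, and the Gaussian tail satisfies $\mathbb P(Z_1>\lambda+3/\lambda)\gtrsim1/N$. So this event has probability $\gtrsim1$.

The vectors $\hat\theta$ and $\theta$ both lie in $\Theta$. They differ by at most $1/\lambda$ in each coordinate of $I_+\cup I_-$, and by at most $2H/\sqrt N$ in each coordinate of $I_0$. On the event above, let $j$ maximize $Z_j$ over $I_+$. For every $k\in I_-$,

$$\begin{aligned}\langle\psi(X-\hat\theta),v_j-v_k\rangle&\ge\lambda^{-1}\big\{\psi(\lambda+2/\lambda)-\psi(\lambda+1/\lambda)\big\}+2HS\\&\ge K^{-1}\lambda^{p-4}-2C_0H^2.\end{aligned}$$

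This is positive if $\varepsilon^2<1/(2KC_0)$.

By optimality, $\hat\theta$ maximizes the linear function $\alpha\mapsto\langle\psi(X-\hat\theta),\alpha\rangle$ over $\Theta$. It therefore puts no weight on the vertices indexed by $I_-$, and $\langle\hat\theta,u\rangle=H$.

Exchanging $I_+$ with $I_-$ and reflecting the coordinates in $I_0$ shows that $\langle\hat\theta,u\rangle=-H$ also has probability $\gtrsim1$. Hence $R(\theta)\ge\operatorname{Var}_\theta\langle\hat\theta,u\rangle\gtrsim H^2$. ∎

*Proof of Proposition 1.3.* Index the coordinates by $s\in\{-1,1\}^k$, and let

$$\Theta=\Big\{\theta:\sum_s\theta_s\,s=0\Big\}.$$

For every $\theta\in\Theta$, the vector $S=\sum_sX_s\,s$ has law $N(0,nI_k)$. Put $M=\|S\|_\infty$. We have $X-r\in\Theta$ exactly when $\sum_sr_s\,s=S$, and this forces $\|r\|_1\ge M$.

The vector $y=S-\frac M2\operatorname{sign}(S)$ satisfies $\|y\|_\infty=M/2$. Define

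$$r_s=\frac M2\,\mathbf 1\{s=\operatorname{sign}(S)\}+\frac M2\prod_{l=1}^k\Big(\frac12+\frac{s_ly_l}{M}\Big).$$

These numbers are nonnegative, their sum is $M$, and $\sum_sr_s\,s=S$. So $X-r$ is a minimizer, and $\|r\|\ge M/2$. Its risk is at least

$$\tfrac12\mathbb E\|r\|^2-n\ge\tfrac18\mathbb EM^2-n,$$

which is at least $c\,n\log k$ for large $k$. ∎

## 5. Proofs of Lemma 2.2 and Theorem 2.1

*Proof of Lemma 2.2.*

**1.** Let $u=\hat\theta(x)-\hat\theta(x')$. By (2.5) and monotonicity of $\partial f$,

$$\sum_jD_j\,(x_j-x_j'-u_j)\,u_j\ge0,$$

where $D_j$ is the difference quotient of $\psi$ at the two $j$-th residuals. Suppose that $x-x'$ is a positive multiple of $e_i$. The terms with $j\ne i$ are then nonpositive, and $u_i<0$ would make the $i$-th term negative. Hence $u_i\ge0$.

For $Y_b$, it suffices to consider $z,z'\in[-L,L]^n$. Write $y=Y_b(z)$, $y'=Y_b(z')$ and $u=y-y'$. Let $s_j=y_j-\zeta(z_j,y_j)$, and define $s_j'$ in the same way. Then

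$$s_j-s_j'=\tau_ju_j-\eta_j,\qquad\tau_j\in[\tfrac12,\tfrac32],\qquad\eta_j=\zeta(z_j,y_j')-\zeta(z_j',y_j').$$

Here $\eta_j$ lies between $0$ and $z_j-z_j'$. Monotonicity of $\partial f$ now gives

$$\|u\|^2+\sum_jD(s_j,s_j')(\tau_ju_j-\eta_j)u_j\le0.\tag{5.1}$$

The $j$-th summand can be negative only if

$$u_j\eta_j>0\quad\text{and}\quad|u_j|<2|\eta_j|.\tag{5.2}$$

If $z$ and $z'$ differ only in coordinate $i$, then either $u=0$ or (5.2) holds for $j=i$. This proves the claim.

**2.** Suppose that (5.2) holds, and put $t_j=\max(|z_j|,|z_j'|)\le L$. Since $\eta_j\ne0$, we have $|y_j'|<A+2t_j$. Also $|u_j|\le4t_j$, so $|s_j|+|s_j'|\le2A+10t_j$. By (2.1),

$$D(s_j,s_j')\lesssim(A+t_j)^{p-2}\lesssim\kappa(1+t_j)^2.$$

Let $\chi(t)=t+t|t|$. Then $(1+t_j)|z_j-z_j'|\le2|\chi(z_j)-\chi(z_j')|$. The negative summands in (5.1) therefore have total absolute value $\lesssim\kappa\|\chi(z)-\chi(z')\|^2$, and

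$$\|u\|^2\lesssim\kappa\|\chi(z)-\chi(z')\|^2.\tag{5.3}$$

The same bound holds for each nonnegative summand in (5.1). If $z_i=z_i'=0$ and (1.4) holds, then the $i$-th summand is

$$D(y_i,y_i')u_i^2\gtrsim(|y_i|+|y_i'|)^{p-2}u_i^2\asymp\big(\varphi(y_i)-\varphi(y_i')\big)^2.$$

It remains to check that $\chi\circ T$ is Lipschitz. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The map $T$ is odd, and $1-\Phi(T(x))=e^{-x}/2$ for $x\ge0$. Thus, for $x\ge0$,

$$T'=\frac{1-\Phi(T)}{\phi(T)}\lesssim\frac1{1+T}.$$

Since $\chi'(T)=1+2|T|$, the derivative of $\chi\circ T$ is bounded.

**3.** If $\Theta$ is compact, then $b\mapsto b+\mathbb EY_b(Z)$ is a continuous map from $\Theta$ to itself. Brouwer's theorem gives $b$ with $\mu=0$.

Otherwise (1.3) holds and $\kappa=1$. Define

$$F(b)=\mathbb E\min_{\alpha\in\Theta}\Big\{\sum_i\Gamma(Z_i,\alpha_i-b_i)+f(\alpha)\Big\}.$$

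This function is bounded below, because $f$ is bounded below and $\Gamma\ge-\psi(L)^2/2$.

The minimum inside the expectation is convex in $b$. At every point it is touched from above by a differentiable function, so it is differentiable, with gradient $-G(Z,Y_b(Z))$. This gradient is continuous and locally bounded in $b$, uniformly in $Z$. Hence $\nabla F(b)=-\mathbb EG(Z,Y_b(Z))$. A minimizer of $F(b)+n^{-1/2}\sqrt{1+\|b\|^2}$ thus satisfies

$$|\mathbb EG(Z_i,Y_i)|\le n^{-1/2}\qquad\text{for all }i.\tag{5.4}$$

Fix $i$ and suppose that $\mu_i\ge0$; the other case is symmetric. By part 2 and (2.3), every fixed moment of $Y_i-\mu_i$ is $\lesssim1$. Since

$$G(Z_i,Y_i)\ge Y_i+\psi(Y_i-\mu_i-|Z_i|),$$

inequality (5.4) gives $\mu_i\lesssim1$.

Next, $\zeta(Z_i,\mu_i)$ is symmetric and $\psi$ is odd and increasing, so $\mathbb EG(Z_i,\mu_i)\ge\mu_i$. By (2.1) and Cauchy–Schwarz,

$$\mathbb E|G(Z_i,Y_i)-G(Z_i,\mu_i)|\lesssim\mathbb E\big[(1+|Z_i|+|Y_i|)^2|Y_i-\mu_i|\big]\lesssim\sqrt{\operatorname{Var}Y_i}.$$

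Together with (5.4), this gives $|\mu_i|\lesssim\sqrt{\operatorname{Var}Y_i}+n^{-1/2}$. Square and sum over $i$.

**4.** Let $a=Y^0_{b,i}(Z)$, which is independent of $Z_i$. Part 1 gives $|Y_i-a|\le2|Z_i|$, so $|\mathbb Ea|\lesssim1$. It also gives $|Y_i|\ge|a|$ whenever $aZ_i\ge0$, so $\mathbb Ea^2\le2\,\mathbb EY_i^2$. We first show that

$$\mathbb E|a|^p\lesssim A^p,\qquad J:=\mathbb E\big[|a|^p\,\mathbf 1\{|a|>A/2\}\big]\lesssim\mathbb Ea^2.\tag{5.5}$$

*Suppose that $A>A_0$*, where $A_0=A_0(p,K)\ge4$ is large. Then (1.4) holds, and $U=\varphi(a)$ has Lipschitz constant $\lesssim A^{p/2-1}$ as a function of $\xi$. Write $\mathbb EU=\varphi(\nu)$. By (2.3),

$$|\nu|^{p/2-1}\,\mathbb E|a-\nu|\lesssim\mathbb E|U-\mathbb EU|\lesssim A^{p/2-1}.$$

If $|\nu|>A/4$, this gives $|\nu|\le|\mathbb Ea|+\mathbb E|a-\nu|\lesssim1$, which is impossible for large $A_0$. So $|\nu|\le A/4$, and $\mathbb E|a|^p=\mathbb EU^2\lesssim A^p$.

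On $\{|a|>A/2\}$ we have $(A/2)^{p/2}\le|U|\le2|U-\mathbb EU|$. Using (2.3) with $k=p$,

$$J\lesssim A^{-p(p-2)/2}\,\mathbb E|U-\mathbb EU|^p\lesssim A^{2-p}\,\mathbb EU^2\le\mathbb Ea^2+A^{2-p}J.$$

For large $A_0$ the last term can be absorbed, which proves (5.5) in this case.

*Suppose that $A\le A_0$.* Then $a$ has Lipschitz constant $\lesssim1$. By (2.3),

$$\mathbb E|a|^p\lesssim\operatorname{Var}a+|\mathbb Ea|^p\lesssim\mathbb Ea^2\lesssim1,$$

and (5.5) follows again.

The first bound in (5.5) gives $\mathbb E|Y_i|^p\lesssim A^p$, and hence $\mathbb E|Y_i|^{p-2}\lesssim A^{p-2}\lesssim\kappa$.

For the remaining claim, the event $\{|a|>A/2\}$ contributes at most

$$\mathbb E\big[(3|Z_i|+|a|)^p\,\mathbf 1\{|a|>A/2\}\big]\lesssim J\lesssim\mathbb EY_i^2.$$

On its complement, condition on $(Z_j)_{j\ne i}$. The inequality $|Y_i|>A$ then forces $|Z_i|>A/4$ and $|Y_i|\le4|Z_i|$. By part 1, the event $\{Y_i>A\}$ is either empty or of the form $\{Z_i>t\}$ with $t\ge1$. In the latter case, $Y_i\ge A-2\ge1$ on $\{Z_i>t-1\}$.

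The ratio $(z+1)^p\phi(z+1)/\phi(z)$ is bounded for $z\ge0$. Therefore, conditionally,

$$\mathbb E\big[Z_i^p\,\mathbf 1\{Z_i>t\}\big]\lesssim\mathbb P(Z_i>t-1)\le\mathbb EY_i^2.$$

The event $\{Y_i<-A\}$ is handled in the same way. Averaging over the conditioning completes the proof. ∎

*Proof of Theorem 2.1.* Take $b$ from Lemma 2.2 and let $W=b+Y_b\circ T$. Then $W$ has the stated Lipschitz constant, $m=b+\mu$ and $V=\operatorname{Var}Y$.

Fix $\theta\in\Theta$, put $h=\theta-b$, and let

$$M=1+\mathbb E\|Y\|^2+\kappa\|h\|^2+\|h\|_p^p.$$

By part 3 of the lemma, $M$ is at most a constant times the right side of (2.4). We prove that $R(\theta)\lesssim M$.

Use the same noise $Z$ for the estimator and for $Y$. Set

$$\delta=\hat\theta(\theta+Z)-\theta,\qquad v=\delta+h-Y,$$

$$r_i=\zeta(Z_i,Y_i)-Y_i,\qquad w_i=Z_i-\zeta(Z_i,Y_i)+h_i.$$

Thus $v=\hat\theta-(b+Y)$, and the residual of $\hat\theta$ is $Z-\delta=r+w-v$. Also $-G(Z,Y)=\psi(r)-Y$. By (2.5) and monotonicity of $\partial f$,

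$$\sum_iD(r_i+w_i-v_i,\,r_i)\,(v_i-w_i)\,v_i\le\langle Y,v\rangle.\tag{5.6}$$

Define

$$P_i=\min(1,|r_i|+|v_i|)^{p-2}v_i^2,\qquad Q_i=(1+|r_i|+|w_i|)^{p-2}w_i^2.$$

If $|v_i|\ge2|w_i|$, the lower bound in (2.1) shows that the $i$-th summand of (5.6) is $\gtrsim P_i$. Otherwise, both $P_i$ and the absolute value of that summand are $\lesssim Q_i$. Consequently

$$\sum_iP_i\lesssim\sum_iQ_i+\|Y\|\,\|v\|.\tag{5.7}$$

*Bounding the right side.* Let $B_i=\{|Y_i|>A\}\cup\{|Z_i|>L\}$. Since $|r_i|\le|Z_i|+|Y_i|$ and $|w_i|\le|Z_i|\mathbf 1_{B_i}+|h_i|$,

$$Q_i\lesssim(|Z_i|+|Y_i|)^p\,\mathbf 1_{B_i}+(1+|Z_i|+|Y_i|)^{p-2}h_i^2+|h_i|^p.$$

Because $A\le4L$, the part of $B_i$ on which $|Y_i|\le A$ contributes to the expectation of the first term at most

$$5^p\,\mathbb E\big[|Z_i|^p\,\mathbf 1\{|Z_i|>L\}\big]\lesssim e^{-L^2/4}\le1/n.$$

Part 4 of the lemma controls the rest. Hence

$$\sum_i\mathbb EQ_i\lesssim M.\tag{5.8}$$

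Since $v_i^2\le1+P_i$, inequalities (5.7) and (5.8) also show that $R(\theta)$ is finite.

*Bounding the left side.* The curvature of $\rho$ may vanish at the origin, so $P_i$ need not dominate $v_i^2$. However,

$$v_i^2\,\mathbf 1\{|Z_i|\ge1\}\lesssim P_i+Y_i^2.\tag{5.9}$$

Indeed, if $|Z_i|\ge1$ and $|Y_i|\le\frac12$, then $|r_i|\ge\frac12$. If $|Y_i|>\frac12$, then $v_i^2\le1+P_i\le4Y_i^2+P_i$.

By part 1 of the lemma, $(\delta_i)_+^2$ is nondecreasing in $Z_i$ and $(\delta_i)_-^2$ is nonincreasing in $Z_i$. It follows that

$$\mathbb P(Z_i\ge1)\,\mathbb E\delta_i^2\le\mathbb E\big[\delta_i^2\,\mathbf 1\{|Z_i|\ge1\}\big].$$

Combining this with (5.7)–(5.9) and $\delta=v-h+Y$, we obtain

$$R(\theta)\lesssim M+\mathbb E\big[\|Y\|\,\|v\|\big]\lesssim M+\sqrt{M\,(R(\theta)+M)}.$$

Therefore $R(\theta)\lesssim M$. ∎
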